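# The Computational Limits of Empirical Efficiency Maximization with Logistic Working Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical efficiency maximization adjusts a randomized trial using the member of a possibly misspecified working model that gives the smallest variance. For logistic working models this is a nonconvex problem, and Rubin and van der Laan (2008) relied on a heuristic to get past its local minima. We study when the target variance can be attained in polynomial time, for outcomes in $[0,1]$, $d$ arbitrarily distributed covariates, and working logits bounded by a fixed $B$.

For a single sigmoid and for the main-effects logistic model, we give an unbiased polynomial-time estimator that asymptotically matches or beats the globally best member once $n\ge d^{CB\log B}$, where $B\ge2$. In balanced trials, and assuming the hardness of sparse noisy parity, this exponent is optimal up to its logarithmic factor. In the same conditional setting, separate logistic models in the two arms behave differently, as does a rescalable sigmoid. For every $B>0$, their best variance is attainable in polynomial time if and only if $d=n^{o(1)}$, although $d=o(n)$ suffices with unlimited computation.

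## 1 The Variance of an Adjusted Estimator

Suppose a trial enrolls $n$ subjects and treats a random subsample of size $m_n$. The full data $(W_i,Y_{i,T},Y_{i,C})$ are i.i.d. from an unknown law $P$, with covariates in $\mathbb R^d$ and outcomes in $[0,1]$. We observe $W_i$, the treatment indicator $\Delta_i$, and the outcome $Y_i$ in the assigned arm. The target is the intention-to-treat parameter $\mu=E[Y_T]-E[Y_C]$.

Write $\pi=m_n/n$, and assume $\pi_0\le\pi\le1-\pi_0$ for a fixed $\pi_0>0$. Constants denoted by $C$ depend only on $\pi_0$.

Given a function $Q$, one can estimate $\mu$ by the difference between the two arms' averages of $Y_i-Q(W_i)$. This estimator is unbiased, and $n$ times its variance is

$$\sigma^2(Q)=\frac{\operatorname{Var}(Y_T-Q(W))}{\pi}+\frac{\operatorname{Var}(Y_C-Q(W))}{1-\pi}.$$

Rubin and van der Laan (2008) relate this quantity to the weighted prediction error

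$$MSE(Q)=\frac{E|Y_T-Q(W)|^2}{\pi}+\frac{E|Y_C-Q(W)|^2}{1-\pi}.$$

Let $Q^\star(W)=(1-\pi)E[Y_T|W]+\pi E[Y_C|W]$, and let $\|\cdot\|_2$ be the $L^2(P)$ norm. Completing squares gives

$$\min_c MSE(Q+c)=\sigma^2(Q)+\mu^2,\qquad MSE(Q)=MSE(Q^\star)+\frac{\|Q-Q^\star\|_2^2}{\pi(1-\pi)}, \tag{1}$$

with the minimum at $c=E[Q^\star(W)-Q(W)]$. Their method minimizes an empirical version of $MSE$ over a working class and its shifts.

## 2 Logistic Working Models

Let $\Lambda(u)=1/(1+e^{-u})$. Let $\mathcal A_B$ be the set of affine functions $u$ with $|u(W)|\le B$ almost surely. This bound keeps the working model's risks away from zero and one. It places no restriction on the true risks, and the statistician need not know $\mathcal A_B$. We consider four classes:

$$\begin{aligned}
\mathcal Q^{\rm one}_B&=\{\Lambda(u):u\in\mathcal A_B\},\\
\mathcal Q^{\rm main}_B&=\{(1-\pi)\Lambda(u+\gamma)+\pi\Lambda(u):\gamma\in\mathbb R,\ u,\,u+\gamma\in\mathcal A_B\},\\
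\mathcal Q^{\rm sep}_B&=\{(1-\pi)\Lambda(u_T)+\pi\Lambda(u_C):u_T,u_C\in\mathcal A_B\},\\
\mathcal Q^{\rm scale}_B&=\{h\Lambda(u):|h|\le1,\ u\in\mathcal A_B\}.
\end{aligned}$$

Apart from the bound, the first is the class Rubin and van der Laan propose for binary outcomes. The second and third are the alternatives in their Section 6, induced by one logistic regression with a treatment term and by one regression in each arm. The fourth lets the sigmoid be rescaled.

They note that fitting the first class means training a single unscaled neuron, which can have spurious local minima (Sontag and Sussmann, 1989). They leave open how to guarantee that the fit converges, which their Gaussian limit requires. They also argue only heuristically that an optimizer will come close to the best variance.

What the trial needs is that variance together with valid inference, whether or not the best coefficients are ever found. We therefore say that estimators $\tilde\mu_n$ *attain* a class $\mathcal Q$ in dimensions $d=d_n$ if

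$$\limsup_{n\to\infty}\ \sup_P\Big\{nE_P(\tilde\mu_n-\mu)^2-\inf_{Q\in\mathcal Q}\sigma^2(Q)\Big\}\le0. \tag{2}$$

Sections 3 and 4 show that, for fixed $B$, the first two classes are attainable in polynomial time with $d$ as large as a positive power of $n$. Section 5 shows that the last two are not, in balanced trials and under a standard hardness assumption. Proofs are in the appendix.

## 3 What Makes a Link Tractable?

The usual way around a nonconvex fit is to replace the sigmoid by a polynomial. The degree must then grow as the tolerated error shrinks, which confines that method to $d=n^{o(1)}$. Our main observation is that a *fixed* degree suffices. The approximation error need not vanish, as long as it is dominated by the curvature of the squared loss.

Call $f:[-1,1]\to[0,1]$ a *link* if it is twice continuously differentiable with $f'>0$. Say that it has *order* $k\ge1$ if there is a polynomial $g$ of degree at most $k$ such that $\varphi=f-g$ satisfies

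$$2\,|\varphi(t)-\varphi(s)-\varphi'(s)(t-s)|\le(f(t)-f(s))^2\qquad\text{for all }s,t\in[-1,1]. \tag{3}$$

Every link has a finite order. Indeed, (3) holds when $\max|\varphi''|\le\min(f')^2$, and Weierstrass's theorem provides such a $g$.

For a Lipschitz function $a$ on $[0,1]$, write $\|a\|^2=a(0)^2+\int_0^1a'(p)^2dp$.

**Lemma 1.** *Let $f$ be a link of order $k$ with $f'\le L$, and let $|c|\le1$. There are a polynomial $g$ of degree at most $k$ and Lipschitz functions $a_0,a_1$, with $\max_{[-1,1]}|g|+\|a_0\|+\|a_1\|\le3+6L$, such that*

$$(y-p)^2-(y-c-f(t))^2\le2(y-p)\{g(t)+a_0(p)+a_1(p)\,t\} \tag{4}$$

*for all $y,p\in[0,1]$ and $t\in[-1,1]$.*

Inequality (4) has no error term. Suppose the residuals of a prediction $p$ are orthogonal to all products of a function of $p$ and a polynomial of degree $k$ in the covariates. Then $p$ is at least as accurate as every function $c+f(t(w))$ with $t\in\mathcal A_1$, including the best one.

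The next lemma bounds the order needed for logistic models. Let $\mathcal F_{k,L}$ consist of all functions $f(t(w))$, where $t\in\mathcal A_1$ and $f$ is a link of order $k$ with $f'\le L$.

**Lemma 2.** *For $B\ge2$ and a suitable $C$, put $k(B)=\lceil CB\log B\rceil$. Every member of $\mathcal Q_B^{\rm main}$, and hence of $\mathcal Q^{\rm one}_B$, is almost surely constant or belongs to $\mathcal F_{k(B),B/4}$.*

The order can be small. For $|u|\le\log4$ we have $|\Lambda''(u)+u/12|<0.02$ and $\Lambda'(u)^2\ge0.0256$. Thus $k=3$ covers working risks between $0.2$ and $0.8$.

## 4 Attaining the Global Optimum

### 4.1 The Fit

Fix $k\ge1$. Let $D=\binom{d+k}{k}\le(d+1)^k$ be the number of monomials of degree at most $k$, and let $\mathcal P_k$ be the set of polynomials of that degree with finite $L^2(P)$ norm.

For now, suppose we have $\ell$ i.i.d. training subjects, each assigned by an independent coin with success probability $\pi$. Give them the weights

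$$z_i=\frac{\Delta_i}{\pi^2}+\frac{1-\Delta_i}{(1-\pi)^2},$$

so that $E[z_i(Y_i-Q(W_i))^2]=MSE(Q)$.

We define functions $Q_1,\dots,Q_\ell$ in turn, and write $p_j=Q_j(W_j)$. The value $Q_i(w)$ is computed as follows.

1. Form the hat matrix $H$ for unweighted regression on all monomials of degree at most $k$, at the points $W_1,\dots,W_{i-1},w$. This is the orthogonal projection onto the column space, so collinearity causes no difficulty.
2. For $p\in[0,1]$, set
$$S(p)=\sum_{j<i}H_{ij}\,z_j(Y_j-p_j)\,\{1+\min(p,p_j)\}.$$
3. If $S(0)\le0$, return $0$. Otherwise, if $S(1)\ge0$, return $1$. Otherwise use bisection to return a point within $\ell^{-2}$ of a root of $S$.

The fit is $\hat Q=\ell^{-1}\sum_{i}Q_i$. It uses only linear least squares and root finding in one variable. The rule is a form of defensive forecasting (Vovk, 2007), and it enforces the orthogonality that Lemma 1 calls for.

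**Lemma 3.** *Let $\rho=2\pi_0^{-2}\sqrt{D(1+\log\ell)/\ell}$. For every Lipschitz $a$ and every $G\in\mathcal P_k$,*

$$E\Big|\frac1\ell\sum_{i=1}^\ell z_i(Y_i-p_i)\,a(p_i)\,G(W_i)\Big|\le\rho\,\|a\|\,\|G\|_2.$$

**Theorem 1.** *For every law $P$ with outcomes in $[0,1]$ and every $L>0$,*

$$E[MSE(\hat Q)]\le\inf_{Q\in\mathcal F_{k,L}\cup\mathcal P_k}\ \min_c MSE(Q+c)+(6+12L)\rho.$$

*Consequently $E[\sigma^2(\hat Q)]\le\inf_{Q\in\mathcal F_{k,L}\cup\mathcal P_k}\sigma^2(Q)+(6+12L)\rho$.*

The fit is not itself a sigmoid, and it makes no use of the link. One run competes with all links of order $k$ at once. It also competes with the unadjusted estimator and with the best linear adjustment.

### 4.2 The Estimator and Its Standard Error

Return to the trial with $m_n$ treated subjects. Put $\delta_n=(D\log n/n)^{1/3}$ and $\ell=\lceil n\delta_n\rceil$, and set aside the first $\ell$ subjects of each arm. Toss $\ell$ independent coins with success probability $\pi$, and for the $i$th toss take the $i$th reserved subject from the indicated arm. This gives a training sample of the kind used above.

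Let $\hat\mu_n$ be the difference between the arm averages of $Y_i-\hat Q(W_i)$ among the unreserved subjects. Let $\hat v_n$ be the usual variance estimate, the sum over arms of the residuals' sample variance divided by their number.

**Theorem 2.** *Suppose $n\ge3$ and $\delta_n\le\pi_0/4$. For every law with outcomes in $[0,1]$, the following hold.*

*(A) $\hat\mu_n$ is unbiased for $\mu$, and $\hat v_n$ is unbiased for $\operatorname{Var}(\hat\mu_n)$.*

*(B) For every $L>0$,*
$$n\operatorname{Var}(\hat\mu_n)\le\inf_{Q\in\mathcal F_{k,L}\cup\mathcal P_k}\sigma^2(Q)+C(1+L)\delta_n.$$
*In particular, if $B\ge2$ and $k=k(B)$, then*
$$n\operatorname{Var}(\hat\mu_n)\le\inf_{Q\in\mathcal Q^{\rm main}_B}\sigma^2(Q)+CB\Big(\frac{(d+1)^{k(B)}\log n}{n}\Big)^{1/3}.$$

*(C) For each $v>0$, the ratio $(\hat\mu_n-\mu)/\sqrt{\hat v_n}$ converges in law to $N(0,1)$, uniformly over laws with $\sigma^2(Q^\star)\ge v$.*

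*(D) For rational data, the running time is polynomial in the input length, with an exponent that does not depend on $k$.*

Part (C) does not require $\hat Q$ to converge, nor the working class to have a unique best member.

## 5 What Cannot Be Attained in Polynomial Time?

The lower bounds rest on the following assumption.

**Assumption (sparse noisy parity).** *There is $c_0>0$ such that the following holds for every integer $r\ge3$ and every $\kappa\in(0,1)$. Draw $x$ uniformly from $\{-1,1\}^q$. Given $x$, draw $\lfloor q^{c_0r}\rfloor$ independent examples. Each consists of distinct uniform indices $i_1,\dots,i_r$ and the label $\nu x_{i_1}\cdots x_{i_r}$, where $\nu$ is an independent sign with mean $\kappa$. Then, for any family of circuits of size polynomial in $q$, the acceptance probability changes by $o(1)$ as $q\to\infty$ when the labels are replaced by independent uniform signs.*

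This is the sparse learning parity with noise assumption; see Alekhnovich (2003) and Applebaum, Barak and Wigderson (2010). It is conjectured for every $c_0<1/2$, and Feldman, Perkins and Vempala (2018) prove corresponding bounds for statistical query algorithms. Any positive $c_0$ serves here.

Throughout this section $n$ is even and $\pi=1/2$. A *polynomial-time procedure* is any randomized polynomial-time algorithm that outputs an estimate $\tilde\mu_n$. It need not be unbiased or regular. It may even replace complete randomization by its own design, assigning subjects in turn on the basis of all covariates and all earlier outcomes.

**Theorem 3.** *Suppose the assumption holds. Fix $a\ge1$, and let $n^{1/a}\le d_n\le n$ along an infinite sequence of sample sizes. Choose $\mathcal Q$ and $\eta$ from any of the following cases.*

*(A) $\mathcal Q=\mathcal Q_B^{\rm one}$ with $B\ge4\max(3,\lfloor a/c_0\rfloor+1)$, and a suitable $\eta=\eta(a)>0$.*

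*(B) $\mathcal Q=\mathcal Q_B^{\rm sep}$ with any $B>0$, and a suitable $\eta=\eta(a,B)>0$.*

*(C) $\mathcal Q=\mathcal Q_B^{\rm scale}$ with any $B>0$, and a suitable $\eta=\eta(a,B)>0$.*

*(D) Any $\eta\in(0,1)$, and $\mathcal Q=\mathcal Q^{\rm one}_B$ with $B$ large enough in terms of $a$ and $\eta$.*

*Then for every polynomial-time procedure there are laws $P_n$, with binary outcomes and covariates in $\{-1,0,1\}^{d_n}$, such that for all large $n$ in the sequence*

$$\sigma^2(0)\le1\quad\text{and}\quad\inf_{Q\in\mathcal Q}\sigma^2(Q)\le1-\eta,\qquad\text{while}\qquad\liminf_n nE_{P_n}(\tilde\mu_n-\mu)^2\ge1.$$

On these laws the working model offers a gain, and the procedure does asymptotically no better than ignoring the covariates. In case (D) the variance ratio between the two is arbitrarily large.

Combining the upper and lower bounds gives the thresholds.

**Corollary 1.** *Let $\pi=1/2$, fix $B>0$, and let $1\le d_n\le n$. Attainment is meant in the sense of (2).*

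*(A) With unlimited computation, all four classes are attainable when $d_n=o(n)$.*

*(B) Let $B\ge2$. The classes $\mathcal Q^{\rm one}_B$ and $\mathcal Q_B^{\rm main}$ are attainable in polynomial time if $d_n\le n^{1/(CB\log B)}$. Under the assumption, they are not if $d_n\ge n^{C_0/B}$, where $C_0=\max(12,9/c_0)$.*

*(C) The classes $\mathcal Q_B^{\rm sep}$ and $\mathcal Q_B^{\rm scale}$ are attainable in polynomial time if $\log d_n/\log n\to0$. Under the assumption, this condition is also necessary.*

The difference between (B) and (C) has a simple source. Adjusting for $Q$ helps exactly when $2\operatorname{Cov}(Q^\star,Q)>\operatorname{Var}(Q)$. If $Q$ can be multiplied by a small $h$, the covariance is of order $h$ and the variance of order $h^2$. Even a faint, well-hidden correlation then becomes useful. Two sigmoids with opposite slopes can nearly cancel, which has the same effect. A single unscaled sigmoid with bounded logits can have a small variance only by becoming nearly linear.

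## 6 Relationship to Earlier Work

### 6.1 Covariate Adjustment

For linear working models, least squares gives the best variance in fixed dimension (Lin, 2013). Cohen and Fogarty (2024) calibrate a given nonlinear fit so that it does no harm, but do not compete with the best nonlinear coefficients. Wager et al. (2016) show that sample splitting permits inference with general predictors, and our split in Section 4.2 is of that standard kind.

Known limits on adjustment are statistical. Robins and Ritov (1997) show what is lost when the outcome regression is too irregular to learn. Mou, Wainwright and Bartlett (2022) give finite-sample lower bounds, along with upper bounds that use an exact weighted least squares fit. Cytrynbaum (2026) bounds what covariate-balancing designs can achieve. In Theorem 3 the obstruction is computational: when $d_n=o(n)$ the data suffice, by Corollary 1(A).

### 6.2 Learning a Single Neuron

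The squared error of one sigmoid can have exponentially many local minima (Auer, Herbster and Warmuth, 1996), and minimizing it over unrestricted weights is NP-hard (Šíma, 2002). For general bounded covariates, Frei, Cao and Gu (2020) and Gollakota et al. (2023) efficiently obtain error of the order of the optimum or of its square root. Such guarantees do not give (2), where the leading constant must be one.

The kernel method of Shalev-Shwartz, Shamir and Sridharan (2011), which also applies to squared error, does have leading constant one. For covariates in the unit ball and coefficients of norm at most $B$, its bound on the cost of excess error $\varepsilon$ is $\exp\{O(B\log(B/\varepsilon))\}$. The power of $1/\varepsilon$ there grows with $B$. Our argument removes this growth.

**Corollary 2.** *Let $(W,Y)$ have any law with $W$ in the Euclidean unit ball and $Y\in[0,1]$, and let $B\ge2$. From $\ell$ i.i.d. observations, a variant of the fit in Section 4.1 gives a predictor, computable in time polynomial in $\ell$, $d$ and $B$, such that for a new observation*

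$$E|Y-\hat Q(W)|^2\le\inf_{|\beta|\le B}E|Y-\Lambda(\beta^TW)|^2+\frac{e^{CB\log B}}{\sqrt\ell}.$$

*Here $C$ is an absolute constant.*

Several of our tools are borrowed. The conclusion of Lemma 3 is a form of multicalibration (Hébert-Johnson et al., 2018). Its proof combines Vovk's (2007) potential argument with the expected leverage bound used by Forster and Warmuth (2002). Gopalan et al. (2022) showed that multicalibration implies optimality for convex losses. Globus-Harris et al. (2023) gave abstract weak learning conditions under which it implies optimality against a richer class. The proof of Lemma 2 uses fast decreasing polynomials, in the spirit of Ivanov and Totik (1990).

Deriving learning lower bounds from random constraint problems follows Daniely, Linial and Shalev-Shwartz (2013). The interpolation in Theorem 3(D) is Daniely's (2016), and Diakonikolas et al. (2022) prove related hardness results for single neurons.

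To our knowledge, the new contributions are the exact fixed-degree inequality (4) and its consequences, the nearly matching dependence on $B$, and the separation between the working models.

## 7 Discussion

Rubin and van der Laan preferred modeling $Q^\star$ directly to modeling each arm, partly because the best choice in one arm depends on the choice in the other. Corollary 1 gives this preference a computational basis. With bounded logits, the variance promised by their class can be delivered despite its local minima. With one model per arm and polynomially many covariates, it cannot be delivered in a balanced trial unless the hardness assumption fails.

These results concern worst-case feasibility. Theorem 2 needs large samples unless $B$ and $d$ are modest, and the gaps $\eta$ in Theorem 3(A)–(C) are small. We have not studied numerical performance. We also leave open the factor $\log B$ in Corollary 1(B), and the status of $\mathcal Q_B^{\rm sep}$ under unequal allocation.

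## Appendix: Proofs

**Proof of Lemma 1.** Take $g$ and $\varphi$ from (3). Adding an affine function to $g$ preserves (3), so assume $\varphi(0)=\varphi'(0)=0$.

Let $s=s(p)\in[-1,1]$ be the point for which $f(s)$ is nearest to $p-c$. Put $x=c+f(t)-p$. Since $f(s)$ is the projection of $p-c$ onto the range of $f$, we have $|f(t)-f(s)|\le|x|$. Define

$$a_0(p)=c-p+\varphi(s)-s\varphi'(s),\qquad a_1(p)=\varphi'(s).$$

Then $x=g(t)+a_0(p)+a_1(p)t+R$, where $R=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)$. The left side of (4) equals $2(y-p)x-x^2$. By (3),

$$2(y-p)R\le2|R|\le(f(t)-f(s))^2\le x^2,$$

which proves (4).

It remains to bound the norms. Letting $t\to s$ in (3) gives $|\varphi''|\le(f')^2\le Lf'$. As $f$ takes values in $[0,1]$, it follows that $|\varphi'|\le L$, $|\varphi|\le L$ and $|g|\le1+L$.

The function $s(p)$ is Lipschitz, with derivative $0$ or $1/f'(s)$ almost everywhere. Hence $|a_1'|=|\varphi''(s)s'|\le L$ and $|a_0'|=|1+s\varphi''(s)s'|\le1+L$. Therefore $\|a_1\|\le2L$ and $\|a_0\|\le2+3L$. □

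**Proof of Lemma 2.** Put $\varepsilon=\pi_0/(2+4B)$. We first construct a polynomial $g$ of degree at most $CB\log B$ with

$$|\Lambda''(u)-g''(u)|\le\varepsilon\,\Lambda'(u)^2\qquad\text{for }|u|\le B. \tag{5}$$

*A polynomial that decays away from zero.* Let $T_m$ denote the Chebyshev polynomial of degree $m$. For $0\le j\le\lfloor\log_2B\rfloor$, let $n_j$ be the least odd integer at least $3B/2^j$, and set

$$F_j(u)=\frac{T_{n_j}(u/B)}{n_ju/B}.$$

This is an even polynomial with real zeros and $|F_j(0)|=1$. Hence $|F_j|\ge1$ on the imaginary axis. Since $|T_m(\sin\theta)|=|\sin m\theta|$ for odd $m$, we also have $|F_j(u)|\le\min\{1,B/(n_j|u|)\}$ on $[-B,B]$.

For an even integer $N$, define

$$\Omega(u)=T_N(u/B)\prod_jF_j(u)^{2^{j+2}}.$$

Its degree is at most $N+16B(1+\log_2B)$. If $|u|\le B$ and $2^j\le|u|<2^{j+1}$, then $|\Omega(u)|\le3^{-2^{j+2}}\le e^{-2|u|}$. Thus $|\Omega(u)|\le e^{2-2|u|}$ throughout $[-B,B]$.

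If $\zeta$ is purely imaginary and $|\zeta|\ge3$, then

$$|\Omega(\zeta)|\ge\cosh\{N\operatorname{arsinh}(3/B)\}\ge\tfrac12(1+3/B)^N.$$

So we can choose $N\le CB\log B$ such that, for all these $\zeta$ and all $|u|\le B$,

$$|\Omega(u)/\Omega(\zeta)|\le\frac{\varepsilon}{16}e^{-2|u|}. \tag{6}$$

*The approximation.* The poles of $\Lambda$ are the solutions of $e^\zeta=-1$. They are purely imaginary, with $|\zeta|>3$ and $\sum_\zeta|\zeta|^{-3}=0.0678\ldots<1/14$. The partial fraction expansion of $\Lambda$ gives $\Lambda''(u)=2\sum_\zeta(u-\zeta)^{-3}$. Define $g$, up to an affine term, by

$$g''(u)=2\operatorname{Re}\sum_\zeta\Big(\frac{1-\Omega(u)/\Omega(\zeta)}{u-\zeta}\Big)^3.$$

Each summand is a polynomial of degree less than $3\deg\Omega$. The series converges uniformly on $[-B,B]$, so its sum is such a polynomial too.

Now use (6), the bound $|u-\zeta|\ge|\zeta|$, and the inequality $|(1-x)^3-1|\le7|x|$ for $|x|\le1$. They give $|\Lambda''(u)-g''(u)|\le(\varepsilon/16)e^{-2|u|}$. Since $\Lambda'(u)\ge e^{-|u|}/4$, this proves (5).

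*Verification of (3).* Let $\varphi=\Lambda-g$ and $s,t\in[-B,B]$. Write $h=|t-s|$ and $I=|\Lambda(t)-\Lambda(s)|$, and let $M$ be the maximum of $\Lambda'$ between $s$ and $t$. Because $|\Lambda''|\le\Lambda'$, we have $I\ge M(1-e^{-h})\ge Mh/(1+h)$. Taylor's formula and (5) yield

$$2|\varphi(t)-\varphi(s)-\varphi'(s)(t-s)|\le2\varepsilon hMI\le2\varepsilon(1+2B)I^2=\pi_0I^2. \tag{7}$$

For a member of $\mathcal Q^{\rm main}_B$, the index $u(W)$ lies in $[-B,B]\cap[-B-\gamma,B-\gamma]$. If this interval is a point, the member is constant. Otherwise write the interval as $u_0+\lambda[-1,1]$ with $0<\lambda\le B$. The member is then $f(t(w))$, where $t\in\mathcal A_1$ and

$$f(t)=(1-\pi)\Lambda(u_0+\gamma+\lambda t)+\pi\Lambda(u_0+\lambda t).$$

Here $0<f'\le B/4$. Approximate $f$ by replacing $\Lambda$ with $g$ in both terms. Let $I_1$ and $I_0$ be the absolute increments of the two sigmoids between $s$ and $t$. By (7), the left side of (3) is at most

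$$\pi_0\{(1-\pi)I_1^2+\pi I_0^2\}\le\{(1-\pi)I_1+\pi I_0\}^2=(f(t)-f(s))^2.\qquad\square$$

**Proof of Lemma 3.** Put $b=\pi_0^{-2}$ and $R_i=z_i(Y_i-p_i)$, so that $|R_i|\le z_i\le b$. Let $K(p,p')=1+\min(p,p')$, which is the reproducing kernel for the norm $\|a\|$. Write $H^{(i)}$ and $S_i$ for the matrix and function used at step $i$ with $w=W_i$. Define $\Psi_0=0$ and

$$\Psi_i=\sum_{j,l\le i}H^{(i)}_{jl}R_jR_lK(p_j,p_l).$$

Let $\mathcal V_i$ be the range of $H^{(i)}$. Then $x^TH^{(i)}x=\max_{v\in\mathcal V_i}(2x^Tv-|v|^2)$. Deleting the last coordinate maps $\mathcal V_i$ into $\mathcal V_{i-1}$. So the leading $(i-1)\times(i-1)$ block of $H^{(i)}$ is at most $H^{(i-1)}$ in the positive semidefinite order. The matrix $(R_jR_lK(p_j,p_l))$ is positive semidefinite, and therefore

$$\Psi_i\le\Psi_{i-1}+2R_iS_i(p_i)+2b^2H^{(i)}_{ii}. \tag{8}$$

In the two endpoint cases of the algorithm, $R_iS_i(p_i)\le0$ because $Y_i\in[0,1]$. In the remaining case, $p_i$ is within $\ell^{-2}$ of a root. The Lipschitz constant of $S_i$ is at most $b\sum_j|H^{(i)}_{ij}|\le b\sqrt\ell$, so $R_iS_i(p_i)\le b^2\ell^{-3/2}$.

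By exchangeability of the covariates, $E[H^{(i)}_{ii}]=E[\operatorname{tr}H^{(i)}]/i\le D/i$. Summing (8) gives $E[\Psi_\ell]\le4b^2D(1+\log\ell)=\ell\rho^2$.

Now let $x_i=R_ia(p_i)$ and $v_i=G(W_i)$, so that $v\in\mathcal V_\ell$. The kernel $\|a\|^2K(p,p')-a(p)a(p')$ is positive semidefinite. Hence

$$|x^Tv|\le|v|\,(x^TH^{(\ell)}x)^{1/2}\le|v|\,\|a\|\,\Psi_\ell^{1/2}.$$

Since $E|v|^2=\ell\|G\|_2^2$, the Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 1.** The function $Q_i$ depends only on the first $i-1$ subjects. By convexity,

$$E[MSE(\hat Q)]\le\frac1\ell\sum_iE[MSE(Q_i)]=E\Big[\frac1\ell\sum_iz_i(Y_i-p_i)^2\Big].$$

Let $Q=f(t(\cdot))\in\mathcal F_{k,L}$. Its best shift $c$ satisfies $|c|\le1$. Apply (4) at $(Y_i,p_i,t(W_i))$, multiply by $z_i$, and average. The right side splits into three sums covered by Lemma 3, with $(a,G)$ equal to $(1,g\circ t)$, $(a_0,1)$ and $(a_1,t)$. Thus

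$$E[MSE(\hat Q)]\le MSE(Q+c)+2(3+6L)\rho.$$

Next let $G\in\mathcal P_k$, a class closed under shifts. If $\|G-Q^\star\|_2\ge1$, then $MSE(\hat Q)\le MSE(G)$ by (1), because $\hat Q$ and $Q^\star$ take values in $[0,1]$. Otherwise $\|G\|_2\le2$. In that case use $(y-p)^2-(y-G)^2\le2(y-p)(G-p)$ and Lemma 3 to bound the excess by $6\rho$.

The statement about $\sigma^2$ follows from the first identity in (1). □

**Proof of Theorem 2.** The two arms are independent i.i.d. samples with a common covariate law. Condition on the reserved subjects and the coins, so that $\hat Q$ is fixed. Then $\hat\mu_n$ has mean $\mu$ and variance

$$v_n=\frac{\operatorname{Var}(Y_T-\hat Q(W))}{m_n-\ell}+\frac{\operatorname{Var}(Y_C-\hat Q(W))}{n-m_n-\ell},$$

and $\hat v_n$ has mean $v_n$. This proves (A).

We have $\ell\le2n\delta_n\le\pi_0n/2$, and the residuals are bounded by one. Hence

$$\sigma^2(\hat Q)\le nv_n\le\sigma^2(\hat Q)+C\delta_n.$$

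Also $\rho\le C\delta_n$. Theorem 1 and Lemma 2 now give (B).

For (C), note that $nv_n\ge\sigma^2(Q^\star)\ge v$. Conditionally, $\hat\mu_n-\mu$ is a sum of at most $n$ independent centered terms, each bounded by $C/n$. The Berry–Esseen theorem gives a normal approximation to $(\hat\mu_n-\mu)/\sqrt{v_n}$ with error at most $Cv^{-3/2}n^{-1/2}$. Moreover, $n(\hat v_n-v_n)$ has conditional variance at most $C/n$. So $\hat v_n/v_n\to1$ in probability, uniformly.

For (D), the hypothesis implies $k\le D\le n$. The predictions are dyadic numbers with $O(\log n)$ bits. The algorithm computes $O(n^2)$ projections from rational matrices with at most $n$ rows and columns, and runs one bisection for each. □

**Proof of Theorem 3.** We first treat (A)–(C). Take $r=\max(3,\lfloor a/c_0\rfloor+1)$ and $q=\lfloor d_n/r\rfloor$. Since $c_0r>a$, we have $n\le q^{c_0r}$ for large $n$.

*The laws.* Turn an example from the assumption into a subject as follows. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_r$. Let $W$ consist of $r$ blocks of length $q$, padded with zeros. Block $l$ has the entry $\epsilon_l$ in position $i_l$ and zeros elsewhere. Let $V$ be the label multiplied by $\epsilon_1\cdots\epsilon_r$. For $|\theta|\le1-\kappa$, draw conditionally independent binary outcomes with

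$$P(Y_T=1|W,V)=\frac{1+\kappa V+\theta}2,\qquad P(Y_C=1|W,V)=\frac{1+\kappa V-\theta}2.$$

Call the resulting law $P_{x,\theta}$. Its treatment effect is $\theta$.

The variables $\xi_l=\epsilon_lx_{i_l}$ are independent uniform signs, and each is a linear function of $W$. Put $X=\sum_l\xi_l$ and $U=\prod_l\xi_l$. Since $E[V|W]=\kappa U$,

$$\sigma^2(Q)=1-\theta^2-4\kappa^2E[UQ(W)]+4\operatorname{Var}(Q(W)). \tag{9}$$

In particular, $\sigma^2(0)\le1$.

*The available gain.* Take $\kappa=1/2$. By (9), it suffices to find $Q\in\mathcal Q$ with $E[UQ]-4\operatorname{Var}(Q)\ge\eta$. Each $Q$ below is a fixed function of $X$, so $\eta$ does not depend on $n$, $x$ or $\theta$.

For (A), let $u=X-3r\in[-4r,-2r]$ and $Q=\Lambda(u)$. Then $E[Ue^u]=e^{-3r}(\sinh1)^r\ge e^{-3r}$. Also $|Q-e^u|\le e^{-4r}$ and $\operatorname{Var}(Q)\le e^{-4r}$. We may take $\eta=e^{-3r}-5e^{-4r}>0$.

For (B) and (C), note that $E[UX^j]$ is zero for $j<r$ and equals $r!$ for $j=r$. So for smooth $\psi$,

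$$E[U\psi(\alpha+\lambda X)]=\lambda^r\psi^{(r)}(\alpha)+O(\lambda^{r+1})\qquad\text{as }\lambda\downarrow0.$$

No derivative of $\Lambda$ vanishes on an interval. Hence, for $\psi=\Lambda$ or $\psi=\Lambda'$, we can fix $u=\alpha+\lambda X$ with $|u|\le B/2$ and $E[U\psi(u)]\ne0$.

For (C), take $\psi=\Lambda$ and $Q=h\Lambda(u)$. For (B), take $\psi=\Lambda'$ and

$$Q=\tfrac12\{\Lambda(u+h)+\Lambda(-u)\}=\tfrac12+\tfrac h2\Lambda'(u)+O(h^2).$$

In both cases $E[UQ]$ has a nonzero term linear in $h$, while $\operatorname{Var}(Q)=O(h^2)$. A small $h$ of the right sign gives a positive gain.

*No polynomial-time procedure obtains it.* Let $P_{*,\theta}$ be the law of a subject built from an example with a uniform label. Under this law the outcomes are independent of $W$, with means $(1\pm\theta)/2$. Whatever the assignment rule, the likelihood ratio of the whole trial record against $\theta=0$ is

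$$\prod_{i=1}^n(1+\theta A_i),\qquad A_i=(2\Delta_i-1)(2Y_i-1).$$

At $\theta=0$ the $A_i$ are independent uniform signs. These experiments are therefore locally asymptotically normal with information one.

For $M>0$, let $\mathcal L_\theta=\min\{n(\tilde\mu_n-\theta)^2,M\}$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence satisfies

$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\theta\in I/\sqrt n}E_{*,\theta}[\mathcal L_\theta]\ge E[\min(Z^2,M)],\qquad Z\sim N(0,1). \tag{10}$$

Fix $\theta=t/\sqrt n$ with $t\in I$. Given $n$ examples, a circuit can build the subjects, run the procedure, and accept with probability $\mathcal L_\theta/M$. Rounding the probabilities it uses contributes $o(1)$. Its size is polynomial in $n$, and hence in $q$. The assumption gives

$$2^{-q}\sum_xE_{x,\theta}[\mathcal L_\theta]=E_{*,\theta}[\mathcal L_\theta]+o(1).$$

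Combine this with (10) and let $M\to\infty$. We obtain

$$\liminf_n\ \sup_{x,\theta}\ nE_{x,\theta}(\tilde\mu_n-\theta)^2\ge1.$$

Choosing $P_n$ to approach the supremum proves (A)–(C).

*Case (D).* Fix $\tau>1$ and put $J=\lfloor\tau\sqrt r\rfloor$. The sign $U$ is a function of $X$, and $X$ takes at most $J+1$ values in $[-\tau\sqrt r,\tau\sqrt r]$. Let $g$ be a polynomial of degree at most $J$ with $g(X)=U$ at those values. By Chebyshev's inequality, $g(X)=U$ with probability at least $1-\tau^{-2}$.

Replace $W$ by the vector of all monomials of degree at most $J$ in its $rq$ coordinates. Then $\lambda g(X)$ is an affine function of the new covariate. For $\lambda>0$ and $Q=\Lambda(\lambda g(X))$,

$$E[UQ]=E[U(Q-\tfrac12)]\ge(1-\tau^{-2})\{\Lambda(\lambda)-\tfrac12\}-\tfrac12\tau^{-2}.$$

By (9) and $\operatorname{Var}(Q)\le1/4$, we have $\sigma^2(Q)\le2-4\kappa^2E[UQ]$. Choose $\tau$ and $\lambda$ large and $\kappa$ near one, so that this is at most $1-\eta$ for every $r$.

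Next fix $r\ge3$ with $c_0r>aJ$, and take $B\ge\lambda\max_{|s|\le r}|g(s)|$. Let $q$ be the largest integer with $(rq+1)^J\le d_n$. Then $n=O(q^{aJ})$, so $n\le q^{c_0r}$ eventually. The lower bound above applies unchanged. □

**Proof of Corollary 1.** For (A), use the split of Section 4.2 with $d_n/\ell\to0$ and $\ell/n\to0$. Replace $\hat Q$ by a function $Q+c$, with $|c|\le2$, that minimizes the average weighted training error to within $1/\ell$. In this minimization let the affine functions be unrestricted.

The functions $\Lambda(u)$ form a VC-subgraph class of index $O(d_n)$. The losses are bounded Lipschitz functions of at most two of them and of $c$ and $h$. So the expected uniform deviation of the training error from $MSE$ is $O(\sqrt{d_n/\ell})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The variance calculation for Theorem 2 now gives (2).

For (B), if $d_n\le n^{1/(2k(B))}$ then $D=O(\sqrt n)$, and Theorem 2 applies. If $n^{C_0/B}\le d_n\le n$, then $B\ge C_0\ge12$. With $a=B/C_0$ we have $\lfloor a/c_0\rfloor+1\le B/9+1\le B/4$. So Theorem 3(A) applies, and $\mathcal Q_B^{\rm one}\subset\mathcal Q_B^{\rm main}$.

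For (C), suppose $\log d_n/\log n\to0$. Let $k$ be the largest integer with $(d_n+1)^k\le\sqrt n$, so that $k\to\infty$ and $\delta_n\to0$. By Weierstrass's theorem on $[-B,B]$, all members of either class are uniformly within $o(1)$ of $\mathcal P_k$. Theorem 2(B) then gives (2). If the ratio does not tend to zero, then $d_n\ge n^{1/a}$ along a subsequence for some $a$, and Theorem 3(B) and (C) apply. □

**Proof of Corollary 2.** Run the algorithm with $k=k(B)$ and all weights equal to one. Replace $H_{jl}$ by $\sum_{s=0}^k(W_j^TW_l)^s$, which is at most $k+1$ in absolute value. Then $\Psi_\ell$ is the squared norm of

$$\sum_i(Y_i-p_i)\,K(p_i,\cdot)\otimes(1,W_i,\dots,W_i^{\otimes k}).$$

Expanding this norm one step at a time, as in (8), gives $\Psi_\ell\le2(k+1)(\ell+1)$.

Let $t_i=\beta^TW_i/B$ with $|\beta|\le B$, and let $g(t)=\sum_{s\le k}g_st^s$. By the Cauchy–Schwarz inequality,

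$$\Big|\sum_i(Y_i-p_i)a(p_i)g(t_i)\Big|\le\|a\|\,\Psi_\ell^{1/2}\sum_s|g_s|.$$

The Chebyshev coefficients of $g$ are at most $2\max_{[-1,1]}|g|$, and the absolute coefficients of $T_s$ sum to at most $3^s$. Hence $\sum_s|g_s|\le3^{k+1}\max_{[-1,1]}|g|$.

Apply Lemma 1 with $c=0$ and $f(t)=\Lambda(Bt)$, which has order $k(B)$ by the proof of Lemma 2 with $\pi_0=1/2$. Averaging as in Theorem 1 bounds the excess error by $CB\,3^k\sqrt{k/\ell}$. □
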